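# Adaptive Stochastic MPC under Zero-Mean Bounded Noise: Bounded Tightening Regret and Its Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much conservatism an adaptive stochastic MPC scheme must accept for not knowing the noise covariance. The setting is that of Stamouli, Tsiamis, Morari and Pappas (2022): a known linear system, i.i.d. noise with a known bound and known zero mean, and a chance constraint of level $\alpha$ that must hold at all times with confidence $1-\delta$. Regret is the total amount by which the normalized constraint tightening exceeds that of their benchmark, which knows the covariance and applies Cantelli's inequality. Their scheme has worst-case regret $\Omega(T^{3/4})$ over $T$ steps. We show that the minimax expected regret over an *infinite* horizon is finite. It is at least $C(\alpha)\log(1/\delta)$ for every $\delta$, and is asymptotic to this value as $\delta\to0$, where
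$$C(\alpha)=\frac1{2\alpha}+\int_0^{\min\{1,(1-\alpha)/\alpha\}}\frac{dq}{-\log(1-\alpha-\alpha q)}.$$
The upper bound uses nonincreasing tightenings, so recursive feasibility and robust convergence are preserved. In contrast, for $\delta\le1/8$, regret $\Omega(\sqrt T)$ is unavoidable for schemes that certify the benchmark's own constraint, that remain safe for unknown mean, or, when $\alpha\ne1/2$, that use only sample covariances.

## 1. Introduction

Stochastic model predictive control (SMPC) enforces a chance constraint by keeping the nominal state some distance from the boundary. This distance, the constraint tightening, depends on the noise distribution. If the distribution is unknown, the controller must start with a large tightening and reduce it as data arrive.

Stamouli et al. [2022] do this while satisfying the chance constraints at all times jointly with high probability. Their benchmark knows the noise covariance and tightens according to Cantelli's inequality. Their adaptive scheme replaces the variance by a time-uniform upper confidence bound of radius $O(\sqrt{\log t/t})$. They leave regret analysis open.

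Confidence regions for moments also underlie the methods of Calafiore and El Ghaoui [2006] and Comden et al. [2021], and the MPC schemes of Coppens and Patrinos [2021] and Mark and Liu [2022]. An alternative is a distribution-free confidence sequence for the quantile [Howard and Ramdas, 2022]. We know of no earlier bound better than order $t^{-1/2}$ on the worst-case excess over the known-covariance tightening.

Existing regret analyses address other comparisons. Pfefferkorn et al. [2023] compare known-moment and known-distribution SMPC, without learning. Hutchinson et al. [2026] obtain $\tilde O(\sqrt T)$ regret for chance-constrained control with unknown dynamics and Gaussian noise.

This paper finds the limit of adaptation against the benchmark of Stamouli et al., under their assumption of bounded noise with known zero mean. The contributions are as follows.

i) We prove that every safe tightening rule has worst-case expected regret at least $C(\alpha)\log(1/\delta)$. We also prove $\Omega(\sqrt T)$ lower bounds for three classes of rules, which include the time-uniform versions of both approaches above.

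ii) We give a rule with expected regret $O(\alpha^{-1}\log(4/\delta))$ over the infinite horizon. Its excess tightening decays uniformly in time at the optimal rate $1/t$, with no logarithmic factor. A refined rule shows that $C(\alpha)$ is the exact constant as $\delta\to0$.

iii) We insert the first rule into tube-based MPC and keep the feasibility, safety and convergence guarantees of the original scheme. Under polytopic assumptions, the total excess of the optimal MPC value over the benchmark's, at the visited states, is also bounded.

The statistical tools are established ones. We invert betting tests [Waudby-Smith and Ramdas, 2024] and use a known moment as side information, as in empirical likelihood [Qin and Lawless, 1994]. Fast rates come from a Bernstein condition [Bartlett and Mendelson, 2006]. The lower bounds use the change of measure of Wald [1945]; Agrawal et al. [2025] give tight versions for a fixed composite null and a fixed alternative. What is new is that the testing times, integrated over all levels above the Cantelli bound, stay bounded uniformly over distributions, and that their worst case can be computed exactly. Proofs are in the appendices.

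## 2. Problem Formulation

Consider the system $x_{t+1}=Ax_t+Bu_t+w_t$ with measured state, hard input constraint $u_t\in\mathcal U$, and chance constraints
$$\mathbb P(g_j^Tx_{t+1}\le h_j\mid\mathcal F_t)\ge1-\alpha_j,\qquad j=1,\dots,n_x. \tag{1}$$
Here $g_j\neq0$, $\alpha_j\in(0,1)$, and $\mathcal F_t$ is the information available when $u_t$ is applied. This conditional form is the one enforced by Stamouli et al.

**Assumption 1.** The matrices $A,B$ are known. The noise is i.i.d., has mean zero, and satisfies $\|w_t\|_\infty\le a_w$ for a known $a_w>0$. Its distribution is otherwise unknown.

Fix one constraint and drop the index $j$. Put $a=\|g\|_1a_w$ and $z_t=g^Tw_t/a$. The law $P$ of $z_t$ belongs to the class $\mathcal P$ of zero-mean laws on $[-1,1]$. Every such law arises from $w_t=a_wz_t\,\mathrm{sign}(g)$. For this noise, $w_t$ and $z_t$ carry the same information, so our lower bounds also cover rules that observe the full noise vector.

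Constraint (1) is equivalent to $g^T(Ax_t+Bu_t)\le h-a\,q(P)$, where
$$q(P)=\min\{q:P(z>q)\le\alpha\}.$$
Since $P(z\ge q(P))\ge\alpha$, Markov's inequality for $1+z$ gives
$$q(P)\le\bar q:=\min\{1,(1-\alpha)/\alpha\}.$$
The benchmark knows $\sigma_P^2=\mathbb E_Pz^2$ and uses the tightening
$$b(P)=\min\{1,f(\alpha)\sigma_P\},\qquad f(\alpha)=\sqrt{(1-\alpha)/\alpha}.$$
Cantelli's inequality gives $b(P)\ge q(P)$.

A *tightening rule* chooses $U_t\in[-1,1]$ as a measurable function of $z_0,\dots,z_{t-1}$ and an independent random seed. For $\delta\in(0,1)$, it is *$\delta$-safe* if
$$\mathbb P_P\big(U_t\ge q(P)\text{ for all }t\ge0\big)\ge1-\delta\qquad\text{for every }P\in\mathcal P. \tag{2}$$
Its regret, and the minimax regret, are
$$R_T=\sum_{t=0}^{T-1}(U_t-b(P))_+,\qquad R^*(\alpha,\delta)=\inf_{\delta\text{-safe rules}}\ \sup_{P\in\mathcal P}\ \mathbb E_PR_\infty .$$
Steps at which the rule is less conservative than the benchmark earn no credit. Throughout, we write
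$$L=\log(1/\delta),\qquad k(q)=-\log(1-\alpha-\alpha q),\qquad C(\alpha)=\frac1{2\alpha}+\int_0^{\bar q}\frac{dq}{k(q)}.$$
Since $k(q)\ge\alpha(1+q)$, we have $\frac12\le\alpha C(\alpha)\le\frac12+\log2$. The upper value is the limit as $\alpha\to0$.

## 3. Tube-based SMPC with a Given Tightening

We recall the controller of Stamouli et al., which builds on Mayne et al. [2005]. Let $A_{cl}=A+BK$ and $A+B\bar K$ be stable. Let $\mathcal E$ be a compact robust invariant set for $e^+=A_{cl}e+w$, and put $\gamma_j=\max_{e\in\mathcal E}g_j^TA_{cl}e$. For $\vartheta\in[0,1]^{n_x}$, define
$$\bar{\mathcal X}(\vartheta)=\{\bar x:g_j^T\bar x\le h_j-\gamma_j-a_j\vartheta_j\text{ for all }j\},\qquad\bar{\mathcal U}=\mathcal U\ominus K\mathcal E.$$
Let $\bar{\mathcal X}_f(\vartheta)$ be the maximal invariant set for the law $\bar u=\bar K\bar x$ under these constraints. Let $\ell$ be a positive definite quadratic stage cost, and let $V_f$ be the cost-to-go of that law. The controller solves
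$$\begin{aligned}J(x,\vartheta)=\min\ &V_f(\bar x_N)+\textstyle\sum_{i<N}\ell(\bar x_i,\bar u_i)\\ \text{s.t. }&\bar x_{i+1}=A\bar x_i+B\bar u_i,\quad \bar u_i\in\bar{\mathcal U},\quad x\in\bar x_0\oplus\mathcal E,\\ &\bar x_i\in\bar{\mathcal X}(\vartheta)\ \ (1\le i<N),\quad\bar x_N\in\bar{\mathcal X}_f(\vartheta)\end{aligned}\tag{3}$$
at $x=x_t$, and applies $u_t=\bar u_0+K(x_t-\bar x_0)$. We set $J=\infty$ if (3) is infeasible.

Robust MPC uses $\vartheta_j=1$, and the benchmark uses $\vartheta_j=b(P_j)$. Thus $a_j(U_{t,j}-b(P_j))_+$ is the amount by which the $j$th adaptive constraint is tighter than the benchmark's.

The adaptive scheme of Stamouli et al. uses
$$U_t=\min\Big\{1,\ \min_{1\le n\le t}f(\alpha)\sqrt{\hat\sigma_n^2+\varrho_n}\Big\}, \tag{4}$$
where $\hat\sigma_n^2=n^{-1}\sum_{i<n}z_i^2$ and $\varrho_n$ is of order $\sqrt{\log(2n/\delta)/n}$. For $z\equiv0$, its regret is $\Omega(T^{3/4})$.

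## 4. Limits of Adaptation under Unknown Noise Statistics

Our first result applies to all safe rules, whether or not they are monotone.

**Theorem 1 (Lower bound).** *Fix $\alpha\in(0,1)$. Every $\delta$-safe rule satisfies the following.*

*(i) $\sup_{P\in\mathcal P}\mathbb E_PR_\infty\ge C(\alpha)L$.*

*(ii) $\sup_{P\in\mathcal P}\sup_T\mathbb E_P\sum_{t<T}(U_t-b(P))\ge(C(\alpha)-o(1))L$ as $\delta\to0$, uniformly over rules.*

*(iii) If $\delta\le1/8$, then $\liminf_{t\to\infty}\ t\sup_{P\in\mathcal P}\mathbb E_P(U_t-b(P))_+\ge L/(20\alpha)$.*

Part (ii) shows that giving credit for beating the benchmark does not lower the asymptotic bound.

**Remark 1.** The hard law has two atoms close to zero, with mass slightly below $\alpha$ on the positive one. The integral in $C(\alpha)$ is the cost of excluding large disturbances that have not yet been observed. The term $1/(2\alpha)$ is the cost of excluding a rare disturbance at $-1$. Such a disturbance points away from the boundary, but it would allow the positive atom to have mass above $\alpha$ while the mean stays zero.

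The next result shows that no better choice of radius in (4) gives bounded regret when $\alpha\neq1/2$.

**Theorem 2 (Restricted rules).** *Let $\delta\le1/8$ and $T\ge L/\min\{\alpha,1-\alpha\}$.*

*(i) If a $\delta$-safe rule uses the data only through the sequence of sample covariances, equivalently through $z_0^2,z_1^2,\dots$, then*
$$\sup_{P\in\mathcal P}\mathbb E_PR_T\ge\frac{\bar q\,|1-2\alpha|}{10}\sqrt{\frac{TL}{\alpha(1-\alpha)}}.$$

*(ii) If a rule satisfies (2) with $b(P)$ in place of $q(P)$, then*
$$\sup_{P\in\mathcal P}\mathbb E_PR_T\ge\frac{1-\alpha}{10}\sqrt{\frac{TL}{\alpha}}.$$

## 5. Adaptive Tube-based SMPC with Bounded Regret

By Theorem 2, we should certify the chance constraint directly and use the signs of the samples. For $q\in[0,\bar q]$, put
$$c_q=\frac{\alpha q}{1-\alpha}\le1,\qquad s_q=q+c_q\le2,\qquad\psi_q(z)=\begin{cases}z+c_q,&z<q,\\ z-q,&z\ge q.\end{cases}$$
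The function $\psi_q$ vanishes at $-c_q$ and $q$. These are the atoms of the law for which Cantelli's inequality is tight at level $q$.

**Lemma 1.** *For $P\in\mathcal P$ and $q\in[0,\bar q]$, we have $\mathbb E\psi_q=s_q(\alpha-P(z\ge q))$. If $b=b(P)<\bar q$ and $\kappa=\mathbb E(z-b)_+$, then*
$$\mathbb E\psi_b\ge2\kappa,\qquad\mathbb E\psi_b^2=s_b(\mathbb E\psi_b-2\kappa). \tag{5}$$

Lemma 1 explains why regret can be bounded. The second moment of $\psi_b$ is controlled by its mean, so level $b$ can be certified with about $L/\kappa$ samples. This takes long when $\kappa$ is small. But at most a mass $\alpha/4$ lies above $b+4\kappa/\alpha$, so the excess paid while waiting is only of order $\kappa/\alpha$. The product of the two does not depend on $\kappa$.

To construct a rule, take a finite family $\{E_q^i\}_{i\in I}$ of positive functions for each level $q$. Call $q$ *rejected at time $t$* if
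$$\prod_{l<n}E_q^i(z_l)\ge|I|/\delta\quad\text{for some }i\in I\text{ and some }n\le t.$$
With $\sup\emptyset=0$, set
$$U_t=\sup\{q\in[0,\bar q]:q\text{ is not rejected at time }t\}. \tag{6}$$

The *basic rule* uses two functions:
$$E_q^1(z)=1+\tfrac13(z+c_q)\mathbf 1\{z<q\},\qquad E_q^2(z)=1+\tfrac12\big(\alpha-\mathbf 1\{z\ge q\}\big).$$
Both are nondecreasing in $q$, so (6) can be computed by bisection.

The *refined rule* has an integer parameter $m\ge3$. It uses the $2m^2$ functions
$$E_q^{\omega,\pi}(z)=\Big(1+\frac{\psi_q(z)}{1+\omega-c_q}\Big)\times\begin{cases}\pi/\alpha,&z\ge q,\\(1-\pi)/(1-\alpha),&z<q,\end{cases} \tag{7}$$
with $\omega\in\{1/m,2/m,\dots,2\}$ and $\pi\in\{\alpha/m,2\alpha/m,\dots,\alpha\}$.

**Lemma 2.** *Both rules are $\delta$-safe and nonincreasing in $t$.*

**Theorem 3 (Bounded regret).** *For every $P\in\mathcal P$ and $r>0$, the basic rule satisfies, with probability at least $1-e^{-r}$,*
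$$R_\infty\le1+\frac{16}{\alpha}\Big(\log\frac4\delta+r\Big).$$
*Consequently $\mathbb E_PR_\infty\le1+16(\log(4/\delta)+1)/\alpha$. Moreover, almost surely $U_t\le b(P)$ for all sufficiently large $t$.*

**Remark 2.** Monotonicity gives $(U_t-b(P))_+\le R_\infty/(t+1)$ for all $t$ simultaneously. By Theorem 1(iii), this rate is optimal. The worst-case excess at time $t$ is therefore not summable, although the worst-case sum is finite. The reason is that the hardest law changes with $t$.

**Theorem 4 (Sharp constant).** *The refined rule satisfies*
$$\sup_{P\in\mathcal P}\mathbb E_PR_\infty\le\frac{1+2/m}{(1-\sqrt{2/m})^2}\,C(\alpha)L+\Gamma(\alpha,m),$$
*where $\Gamma(\alpha,m)<\infty$ does not depend on $\delta$. Hence, for every $\alpha\in(0,1)$,*
$$\lim_{\delta\to0}\frac{R^*(\alpha,\delta)}{\log(1/\delta)}=C(\alpha).$$

We now return to (3). We allow successive targets, so that constraints may become active infinitely often. A target is a steady state $(x^s,u^s)$ of the nominal system, and the cost and terminal law are centered at the current target. Write $J_t$ for the resulting optimal value function.

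**Assumption 2.** The sets $\mathcal E$, $\mathcal U$ and $\bar{\mathcal X}(0)$ are bounded polytopes. Targets belong to a finite subset of the interior of $\bar{\mathcal X}(\mathbf 1)\times\bar{\mathcal U}$. The target changes only when (3) is feasible for the new one.

**Theorem 5 (Adaptive SMPC).** *Under Assumptions 1 and 2, run the basic rule with parameters $(\alpha_j,\delta/n_x)$ for each constraint, and use the resulting vector $U_t$ as $\vartheta$ in (3). Suppose (3) is feasible at $t=0$.*

*(i) For every noise realization, (3) remains feasible and $u_t\in\mathcal U$. If the target is eventually constant, $x_t$ converges to $x^s\oplus\mathcal E$.*

*(ii) With probability at least $1-\delta$, (1) holds for all $t$ and $j$.*

*(iii) With $b$ the vector of benchmark tightenings,*
$$\mathbb E\sum_{t\ge0}\big(J_t(x_t,U_t)-J_t(x_t,b)\big)_+\le\Gamma\sum_{j=1}^{n_x}\frac{\log(4n_x/\delta)}{\alpha_j},$$
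*where $\Gamma$ does not depend on the noise law, $\delta$, the $\alpha_j$, or the target sequence.*

**Remark 3.** Our rules guarantee the chance constraints (1), but may use a smaller tightening than the benchmark. Theorem 2(ii) shows that bounded regret requires this. Theorem 5(iii) compares optimal values at the visited states. It does not compare the realized costs of two closed loops.

## 6. Case Study: Operation at a Limit

In the following example, tightening translates exactly into closed-loop cost. Let
$$x_{t+1}=u_t+w_t,\qquad|u_t|\le1,\qquad a_w=1,\qquad\mathbb P(x_{t+1}\le0\mid\mathcal F_t)\ge1-\alpha.$$
Take the economic stage cost $-x_{t+1}$, which rewards running close to the limit. The best input allowed by the benchmark constraint is $u_t=-b(P)$.

Causal controllers correspond to tightening rules through $U_t=-u_t$. The expected excess cost over $T$ steps is $\mathbb E_P\sum_{t<T}(U_t-b(P))$. Theorems 1(ii) and 4 therefore give, as $\delta\to0$,
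$$\inf_{\delta\text{-safe causal controllers}}\ \sup_{P\in\mathcal P,\ T\ge1}\ \mathbb E_P\big[\text{cost}_T-\text{benchmark cost}_T\big]=(C(\alpha)+o(1))\log\frac1\delta.$$
For example, $C(0.1)\approx11.4$, $C(0.2)\approx5.44$ and $C(0.5)\approx1.76$. With rule (4), the worst-case excess cost grows at least as fast as $T^{3/4}$.

## 7. Conclusion and Future Work

For bounded noise with known zero mean, adaptive SMPC can be safe at all times and pay only a finite total excess tightening over the known-covariance benchmark. We identified this price up to a factor $1+o(1)$ as $\delta\to0$.

The result concerns the Cantelli benchmark and makes no claim about a controller that knows the full distribution. It remains open whether realized closed-loop costs obey a similar bound for general systems, where relaxing an MPC constraint need not lower the realized cost. Another question is whether tightenings based on higher moments satisfy an identity like (5).

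## References

- S. Agrawal, A. Ram, A. Ramdas. On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952, 2025.
- P. Bartlett, S. Mendelson. Empirical minimization. *Probab. Theory Related Fields*, 2006.
- G. Calafiore, L. El Ghaoui. On distributionally robust chance-constrained linear programs. *J. Optim. Theory Appl.*, 2006.
- J. Comden, A. Zamzam, A. Bernstein. Data-driven moment-based distributionally robust chance-constrained optimization. arXiv:2109.08742, 2021.
- P. Coppens, P. Patrinos. Data-driven distributionally robust MPC for constrained stochastic systems. arXiv:2103.03006, 2021.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- S. Howard, A. Ramdas. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 2022.
- S. Hutchinson, N. Jiang, M. Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.
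- C. Mark, S. Liu. Recursively feasible data-driven distributionally robust model predictive control with additive disturbances. arXiv:2205.04146, 2022.
- D. Mayne, M. Seron, S. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 2005.
- M. Pfefferkorn, V. Renganathan, R. Findeisen. Regret and conservatism of distributionally robust constrained stochastic model predictive control. arXiv:2309.12190, 2023.
- J. Qin, J. Lawless. Empirical likelihood and general estimating equations. *Ann. Statist.*, 1994.
- C. Stamouli, A. Tsiamis, M. Morari, G. Pappas. Adaptive stochastic MPC under unknown noise distribution. *L4DC*, 2022. arXiv:2204.01107.
- A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.

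## Appendix A. Proofs

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $e^r$ with probability at most $e^{-r}$. We write $\mathrm{kl}$ for the Bernoulli relative entropy, and recall that $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

### A.1 Proof of Theorem 1

**Change of measure.** Let $P,Q$ be finitely supported laws of the observations, with $D=\mathrm{KL}(P\|Q)\in(0,\infty)$. Let $\tau$ be a stopping time with $\mathbb P_Q(\tau<\infty)\le\delta$. Then:

- (a) $\mathbb E_P\tau\ge L/D$.
- (b) $\mathbb P_P(\tau\le n)\le(nD+\log2)/L$. In particular, $\mathbb P_P(\tau>n)\ge5/12$ if $\delta\le1/8$ and $nD\le L/4$.
- (c) For fixed $\eta\in(0,1)$, $\mathbb P_P(\tau\le(1-\eta)L/D)\to0$ as $\delta\to0$, uniformly in $\tau$.

To see these, let $Z_n$ be the log-likelihood ratio of $n$ observations. If $\mathbb E_P\tau<\infty$, Jensen's inequality and Wald's identity give $\delta\ge\mathbb E_Pe^{-Z_\tau}\ge e^{-D\,\mathbb E_P\tau}$, which is (a). Data processing gives $nD\ge\mathbb P_P(\tau\le n)L-\log2$, which is (b). For (c), take $n=\lfloor(1-\eta)L/D\rfloor$ and apply the law of large numbers to
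$$\mathbb P_P(\tau\le n)\le\delta e^{(1-\eta/2)L}+\mathbb P_P\big(Z_n>(1-\eta/2)L\big).$$
All three statements persist when $D>0$ is only a limit of such divergences.

**The hard law.** Fix $0<v<\bar q$ and $0<p<\alpha$. Let $P$ put mass $p$ at $v$ and mass $1-p$ at $-pv/(1-p)\in(-1,0)$. Then
$$b=b(P)=v\sqrt{\frac{p(1-\alpha)}{\alpha(1-p)}}<v.$$
Let $\tau_q=\inf\{t\ge0:U_t<q\}$. If $Q\in\mathcal P$ satisfies $Q(z\ge q)>\alpha$, safety gives $\mathbb P_Q(\tau_q<\infty)\le\delta$. Let $W_q$ be the zero-mean law on $\{-1,q\}$, which has mass $1/(1+q)$ at $q$.

For $q\in(v,\bar q)$, take $Q=(1-\epsilon)P+\epsilon W_q$ with $\epsilon\downarrow\alpha(1+q)$. Then $Q(z\ge q)>\alpha$, and $\mathrm{KL}(P\|Q)=-\log(1-\epsilon)\to k(q)$.

For $q\in(b,v]$, take $Q=(1-\epsilon)P+\epsilon W_v$ with $\epsilon$ chosen so that $Q(\{v\})\downarrow\alpha$. The divergence tends to
$$D_0=(1-p)\log\frac{1-p(1+v)}{1-\alpha(1+v)}+p\log\frac p\alpha .$$
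As $p\uparrow\alpha$,
$$D_0\sim\frac{(\alpha-p)v}{1-\alpha-\alpha v},\qquad v-b\sim\frac{(\alpha-p)v}{2\alpha(1-\alpha)}.$$
Hence
$$\lim_{v\downarrow0}\ \lim_{p\uparrow\alpha}\ \frac{v-b}{D_0}=\frac1{2\alpha}. \tag{8}$$
The quantity $I_0=(v-b)/D_0+\int_v^{\bar q}dq/k(q)$ therefore tends to $C(\alpha)$ in the same iterated limit.

**Part (i).** For $T\le\infty$,
$$R_T=\int_b^\infty\#\{t<T:U_t\ge q\}\,dq\ge\int_b^{\bar q}\min\{\tau_q,T\}\,dq. \tag{9}$$
By (a), $\mathbb E_PR_\infty\ge I_0L$. Now let $p\uparrow\alpha$ and then $v\downarrow0$.

**Part (ii).** Fix $v$, and fix $p$ close enough to $\alpha$ that $D_0\le k(0)$. Put $T=\lfloor(1-\eta)L/D_0\rfloor$. On $\{\tau_v\ge T\}$, all summands $U_t-b$ with $t<T$ are positive. Thus
$$\sum_{t<T}(U_t-b)\ge R_T-2T\,\mathbf 1\{\tau_v<T\}.$$
Take any sequence of rules with $\delta\to0$. By (c), the last term has expectation $o(L)$. By (9), (c) and Fatou's lemma, $\liminf\mathbb E_PR_T/L\ge(1-\eta)I_0$. Let $\eta\downarrow0$ and apply (8).

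**Part (iii).** Fix $v$. For large $t$, choose $p=p_t\to\alpha$ so that $D_0=L/(4t)$. By (b),
$$\mathbb E_P(U_t-b)_+\ge\frac5{12}(v-b)=\frac{5L}{48t}\cdot\frac{v-b}{D_0}.$$
The claim follows from (8), since $5/96>1/20$. ∎

### A.2 Proof of Theorem 2

**Part (i).** We may assume $\alpha\ne1/2$. Take $\alpha'>\alpha$ close to $\alpha$, and put
$$\nu=\min\{\alpha',1-\alpha'\},\qquad d=\frac{\nu}{1-\nu}<1,\qquad\eta=\frac12\sqrt{\frac{\nu(1-\nu)L}{T}}<\nu.$$
If $\alpha<1/2$, let $Q$ have mass $\alpha'$ at $1$ and the rest at $-d$. If $\alpha>1/2$, let $Q$ have mass $\alpha'$ at $d$ and the rest at $-1$. In both cases $Q\in\mathcal P$, $q(Q)$ is the positive atom, and $Q(|z|=1)=\nu$.

Let $P$ have mass $\nu-\eta$ at $1$, with the rest split between $\pm d$ to make the mean zero. This is possible because $\nu-\eta\le(1-\nu+\eta)d$. We have $\sigma_P^2=d-\eta(1-d^2)$.

The laws of $|z|$ under $P$ and $Q$ have divergence $\mathrm{kl}(\nu-\eta,\nu)\le L/(4T)$. Applying (b) to the observations $|z_t|$ gives
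$$\mathbb E_PR_T\ge\tfrac5{12}T\,(q(Q)-b(P)).$$
As $\alpha'\downarrow\alpha$, we have $q(Q)\to\bar q$, $f(\alpha)^2d\to\bar q^2$, and $(1-d^2)/d\to|1-2\alpha|/(\alpha(1-\alpha))$. With $\eta$ at its limiting value, $q(Q)-b(P)$ tends to
$$\bar q\left(1-\sqrt{1-\frac{\eta|1-2\alpha|}{\alpha(1-\alpha)}}\right)\ge\frac{\bar q|1-2\alpha|}{4}\sqrt{\frac{L}{T\alpha(1-\alpha)}}.$$
Since $5/48>1/10$, the claim follows.

**Part (ii).** Put $\eta=\frac12\sqrt{\alpha(1-\alpha)L/T}<\alpha$. Let $Q$ and $P$ be the symmetric laws on $\{-1,0,1\}$ with variances $\alpha$ and $\alpha-\eta$. Then $\mathrm{KL}(P\|Q)\le L/(4T)$ and $b(Q)-b(P)\ge\sqrt{1-\alpha}\,\eta/(2\alpha)$. Apply (b) to the first time at which $U_t<b(Q)$. ∎

### A.3 Proof of Lemma 1

We have $\psi_q(z)=z+s_q(\alpha-\mathbf 1\{z\ge q\})$, which gives the first claim. Checking $z<b$ and $z\ge b$ separately gives
$$s_b\psi_b(z)-\psi_b(z)^2=(b-z)(z+c_b)+2s_b(z-b)_+.$$
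Since $b<\bar q\le1$, we have $b=f(\alpha)\sigma_P$. The first term on the right therefore has mean $bc_b-\sigma_P^2=0$. This proves the identity in (5), and also the inequality when $b>0$. If $b=0$, then $z=0$ almost surely and all terms vanish. ∎

### A.4 Proof of Lemma 2

Rejections are permanent, so $U_t$ is nonincreasing. Each event $\{U_t>v\}$ is a projection of a semialgebraic set and is therefore measurable. All the functions $E_q^i$ are positive, because $\psi_q\ge c_q-1\ge-1$.

Safety is automatic if $q(P)\le0$. Otherwise put $q=q(P)\in(0,\bar q]$. Then $P(z\ge q)\ge\alpha$, so $\mathbb E\psi_q\le0$ by Lemma 1. Hence $\mathbb EE_q^2\le1$. Also $\mathbb EE_q^1\le1$, because $E_q^1\le1+\psi_q/3$.

Let $\Lambda(z)$ be the second factor in (7). Since $\pi\le\alpha$, we have $\mathbb E\Lambda\le1$. Since $\psi_q\ge0$ on $\{z\ge q\}$, we also have $\Lambda\psi_q\le\frac{1-\pi}{1-\alpha}\psi_q$. Thus $\mathbb EE_q^{\omega,\pi}\le1$.

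All products at level $q(P)$ are therefore supermartingales. By Ville's inequality and a union bound over $I$, this level is never rejected with probability at least $1-\delta$. ∎

### A.5 Proof of Theorem 3

If $b\ge\bar q$, there is nothing to prove. Otherwise put $L_r=\log(4/\delta)+r$, and suppose first that $\kappa>0$.

Let $\chi=\psi_b-(z-b)_+$, so that $E_b^1=1+\chi/3$. By (5) and $s_b\le2$,
$$\mathbb E\chi-\tfrac12\mathbb E\chi^2\ge\mathbb E\psi_b-\kappa-\tfrac12\mathbb E\psi_b^2\ge\kappa.$$
Using $(1+v)^{-1}\le1-v+\frac32v^2$ for $v\ge-1/3$, we obtain $\mathbb E[1/E_b^1]\le1-\kappa/3$. By Markov's inequality, level $b$ is rejected at time $n_1=\lceil3L_r/\kappa\rceil$, except with probability at most $(2/\delta)e^{-n_1\kappa/3}\le e^{-r}/2$.

Next let $q_1=b+4\kappa/\alpha$, so that $P(z\ge q_1)\le\alpha/4$. If $q_1\le\bar q$, then
$$\mathbb E[1/E_{q_1}^2]\le\frac{1-\alpha/4}{1+\alpha/2}+\frac{\alpha/2}{1+\alpha}=1-\frac{\alpha(1+2\alpha)}{2(2+\alpha)(1+\alpha)}\le1-\frac\alpha4.$$
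So $q_1$ is rejected at time $n_2=\lceil4L_r/\alpha\rceil$, except with probability at most $e^{-r}/2$. If $q_1>\bar q$, then $U_t\le q_1$ always.

For the basic rule, rejecting a level rejects all higher levels. Thus, with probability at least $1-e^{-r}$, we have $U_t\le q_1$ for $t\ge n_2$ and $U_t\le b$ for $t\ge n_1$. On this event,
$$R_\infty\le n_2+(n_1-1)\frac{4\kappa}\alpha\le1+\frac{16L_r}{\alpha}.$$

If $\kappa=0$, then almost surely $E_q^2(z_t)=1+\alpha/2\ge e^{\alpha/4}$ for all $t$ and all $q>b$. Hence $U_t\le b$ for $t\ge n_2$, and the same bound holds.

Integrating the tail bound gives the expectation. Letting $r\to\infty$ gives the last claim. ∎

### A.6 Proof of Theorem 4

Again assume $b<\bar q$. Put $\theta=(1-2\alpha)_+/(2(1-\alpha))$, so that $c_b+\theta b=\max\{c_b,s_b/2\}\le1$. Choose a grid point $\omega$ with
$$1/m\le\omega-c_b-\theta b\le2/m,$$
and define
$$\lambda=\frac1{1+\omega-c_b}\le\frac m{m+1},\qquad G=2\lambda\kappa.$$
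For a level $q=b+d$ with $0<d\le\bar q-b$, write
$$p=P(z\ge q),\qquad y=\lambda d,\qquad\beta=\alpha(1+y).$$
Cantelli's inequality gives $p\le\alpha$. Since $\alpha d\le1-\alpha$, we have $1-\beta\ge(1-\alpha)/(m+1)$.

**Step 1: a factorization valid at all levels.** We claim that
$$E_q^{\omega,\pi}(z)\ge(1+\lambda\psi_b(z))\times\begin{cases}\pi/\beta,&z\ge q,\\(1-\pi)/(1-\beta),&z<q.\end{cases} \tag{10}$$
Let $\lambda_q=1/(1+\omega-c_q)\ge\lambda$, and note that $\lambda/\lambda_q=(1-\beta)/(1-\alpha)$. For $z<q$,
$$1+\lambda_q\psi_q(z)=\frac{\lambda_q}{\lambda}\big(1+\lambda(z+c_b)\big)\ge\frac{1-\alpha}{1-\beta}\big(1+\lambda\psi_b(z)\big).$$
For $z\ge q$, we have $(1+\lambda_q(z-q))(1+y)\ge1+\lambda(z-b)$ and $1+y=\beta/\alpha$. This proves (10).

Let $S_n=\sum_{l<n}\log(1+\lambda\psi_b(z_l))$ and $H_n(q)=\#\{l<n:z_l\ge q\}$. By (10), the logarithm of the product at level $q$ is at least $S_n+Y_n$, where
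$$Y_n=H_n(q)\log\frac\pi\beta+(n-H_n(q))\log\frac{1-\pi}{1-\beta}.$$

**Step 2: a single good event.** For $\rho\in(0,1]$ and $v>-1$,
$$(1+v)^{-\rho}\le1-\rho v+\frac{\rho(1+\rho)v^2}{2\min\{1,1+v\}}.$$
For $v\ge0$, this is Taylor's theorem. For $v<0$, it holds because the coefficients of the binomial series in $|v|$ are nonincreasing.

Take $\rho=1/m$. We have $1+\lambda\psi_b\ge\lambda\omega$, $\lambda\omega\le1$, and $\omega\ge s_b/2+1/m\ge(1+\rho)s_b/2$. By (5),
$$\mathbb E(1+\lambda\psi_b)^{-\rho}\le1-\rho\lambda\Big(\mathbb E\psi_b-\frac{1+\rho}{2\omega}\mathbb E\psi_b^2\Big)\le1-\rho G.$$
Ville's inequality for $e^{\rho(nG-S_n)}$ shows that, except with probability $e^{-r}$,
$$S_n\ge nG-mr\quad\text{for all }n. \tag{11}$$

Next put $M=\lceil2m/(\alpha(1-\alpha))\rceil$ and $\xi=2/M\le\alpha(1-\alpha)/m$. For $j=1,\dots,M$, consider the union of all half-lines $[q,\infty)$ of probability at most $j/M$. This union also has probability at most $j/M$. Apply Hoeffding's lemma with parameter $8/M$, followed by Ville's inequality. Except with probability $e^{-r}$, the union contains at most $n(j+1)/M+Mr/8$ of the first $n$ samples, for all $n$. Hence, except with probability $Me^{-r}$,
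$$H_n(q)\le n\big(P(z\ge q)+\xi\big)+Mr/8\quad\text{for all }n\text{ and }q. \tag{12}$$
We now work on the event that (11) and (12) hold.

**Step 3: rejection times.** Put $\zeta=(1-\sqrt{2/m})^2$ and
$$V(d)=\frac1{k(\lambda d)}+\frac{P(z\ge b+d)}{\alpha G}.$$
If $G=0$, then $P(z\ge b+d)=0$, and the second term is read as zero. We show that each level has a grid point $\pi$ for which
$$S_n+Y_n\ge\frac{n\zeta}{V(d)}-\Gamma_1r\quad\text{for all }n, \tag{13}$$
where $\Gamma_1$ depends only on $\alpha$ and $m$.

*Case $p\le\alpha-\xi$.* Let $\pi$ be the smallest grid point with $\pi\ge p+\xi$. Then $\pi-p\le2\alpha/m$, and
$$Y_n=n\,\mathrm{kl}(\pi,\beta)-(H_n(q)-n\pi)\log\frac{\beta(1-\pi)}{\pi(1-\beta)}.$$
The last logarithm lies between $0$ and $\log\frac{m(m+1)}{\alpha(1-\alpha)}$. By (12), $H_n(q)-n\pi\le Mr/8$. So (13) follows once we show $(G+\mathrm{kl}(\pi,\beta))V(d)\ge\zeta$.

Chebyshev's integral inequality for two nondecreasing functions gives
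$$\mathrm{kl}(\pi,\beta)=\int_0^\beta\Big(1-\frac\pi v\Big)_+\frac{dv}{1-v}\ge k(y)\Big(1-\frac\pi\beta+\frac\pi\beta\log\frac\pi\beta\Big)\ge k(y)\Big(1-\sqrt{\pi/\beta}\Big)^2.$$
The last step uses $\log v\ge1-1/v$ at $v=\sqrt{\pi/\beta}$. By Cauchy–Schwarz and $\beta\ge\alpha$,
$$(G+\mathrm{kl}(\pi,\beta))V(d)\ge\Big(1-\sqrt{\pi/\beta}+\sqrt{p/\beta}\Big)^2\ge\Big(1-\sqrt{(\pi-p)/\alpha}\Big)^2\ge\zeta.$$

*Case $p>\alpha-\xi$.* Now $p\ge(1-1/m)\alpha\ge\alpha/2$. Since $\kappa\ge pd$, we get $G\ge\alpha y$. Take $\pi=\alpha$. Using $\log(1+v)\le v$, then (12), $p\le\alpha$ and $y\le1$,
$$Y_n\ge\frac{y(\alpha n-H_n(q))}{1-\alpha}\ge-\frac{nG}m-\frac{Mr}{8(1-\alpha)}.$$
Since $(1-1/m)GV(d)\ge(1-1/m)^2\ge\zeta$, (13) holds in this case too.

Let $L'=\log(2m^2/\delta)+\Gamma_1r$. The function $V$ is nonincreasing. By (13), every level at or above $b+d$ is therefore rejected once $t\ge L'V(d)/\zeta$. Integrating over levels gives
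$$R_\infty\le1+\frac{L'}\zeta\int_0^{\bar q-b}V(d)\,\mathrm dd. \tag{14}$$

**Step 4: the integral.** Define
$$\Phi(v)=\int_0^v\frac{dq}{k(q)},\qquad F(v)=v\Big[\Phi\Big(\frac{\bar q-b}{v}\Big)+\frac1{2\alpha}\Big].$$
Since $\int_b^\infty P(z\ge q)\,dq=\kappa$, the integral in (14) is at most $F(1/\lambda)$. Put $v_0=1+\theta b$. We have $v_0\le1/\lambda\le(1+2/m)v_0$, so
$$F(1/\lambda)\le(1+2/m)F(v_0).$$

It remains to show $F(v_0)\le C(\alpha)$. If $\alpha\ge1/2$, then $v_0=1$ and this is immediate. If $\alpha<1/2$, then $\bar q=1$. Bounding the concave function $\Phi$ by its tangent at $1$ gives
$$F(v_0)\le C(\alpha)+b\Big(\theta C(\alpha)-\frac{1+\theta}{k(1)}\Big).$$
With $\nu=\sqrt{1-2\alpha}$, we have $k(1)=-2\log\nu\le1/\nu-\nu=2\alpha/\nu$ and $\theta/(1+\theta)=\nu^2/(1+2\nu^2)$. Therefore
$$\frac{\theta}{1+\theta}\,k(1)\,C(\alpha)\le\frac{2\nu}{1+2\nu^2}\,\alpha C(\alpha)\le\frac{1/2+\log2}{\sqrt2}<1,$$
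which gives $F(v_0)\le C(\alpha)$.

We have shown that, with probability at least $1-(M+1)e^{-r}$,
$$R_\infty\le1+\frac{1+2/m}{\zeta}\,C(\alpha)\big(L+\log(2m^2)+\Gamma_1r\big).$$
Integrating this tail bound proves the first claim. For the limit, let $\delta\to0$, then $m\to\infty$, and combine with Theorem 1(i). ∎

### A.7 Proof of Theorem 5

**Part (i).** Since $U_t$ is nonincreasing, the sets $\bar{\mathcal X}(U_t)$ and $\bar{\mathcal X}_f(U_t)$ grow with $t$ for a fixed target. Moreover,
$$x_{t+1}=\bar x_1+A_{cl}(x_t-\bar x_0)+w_t\in\bar x_1\oplus\mathcal E. \tag{15}$$
The shifted optimal plan, extended by the terminal law, is therefore feasible at time $t+1$. Target changes preserve feasibility by assumption. Also $u_t\in\bar{\mathcal U}\oplus K\mathcal E\subseteq\mathcal U$.

While the target is constant, the optimal value decreases at each step by at least the first nominal stage cost. If the target is eventually constant, these costs are summable. Hence $\bar x_0\to x^s$, and $x_t$ converges to $x^s\oplus\mathcal E$.

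**Part (ii).** By (15) and $\bar x_1\in\bar{\mathcal X}(U_t)$, we have $g_j^Tx_{t+1}\le h_j+a_j(z_{t,j}-U_{t,j})$. Apply Lemma 2 and a union bound over $j$.

**Part (iii).** The terminal law is stable, $\bar{\mathcal X}(0)$ is bounded, and the targets are interior. So the terminal set is determined by a finite number of steps that does not depend on $\vartheta$. For each target, the constraints of (3) thus form a finite linear system with a fixed matrix and a right-hand side affine in $(x,\vartheta)$. By (15), the visited states and all feasible plans at those states lie in a fixed bounded set. The cost is Lipschitz on that set.

Let $\vartheta=\min\{U_t,b\}$ componentwise. Problem (3) is feasible for $U_t$, hence also for $\vartheta$, and $J_t(x_t,\vartheta)\le J_t(x_t,b)$.

Hoffman's theorem [1952] bounds the distance from a point to a nonempty polyhedron by a constant, depending only on the constraint matrix, times the constraint violation. Applying it to the optimal plan for $\vartheta$ and the feasible set for $U_t$ gives
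$$J_t(x_t,U_t)\le J_t(x_t,\vartheta)+\Gamma_2\sum_j(U_{t,j}-b_j)_+.$$
There are finitely many targets, so one constant $\Gamma_2$ serves for all of them. Sum over $t$ and apply Theorem 3. ∎

## Appendix B. Lower Bound for Unknown Noise Mean

Stamouli et al. also treat an unknown mean $\mu_P$, with benchmark tightening $\min\{1,\mu_P+f(\alpha)\sigma_P\}$, where $\sigma_P$ is the standard deviation. Bounded regret is impossible there, even when the true mean happens to be zero. The same obstruction applies to every distribution-free quantile confidence sequence.

**Theorem 6 (Unknown mean).** *Let $\delta\le1/8$ and $T\ge L/\alpha$. If a rule satisfies (2) for all laws on $[-1,1]$, then*
$$\sup_{P\in\mathcal P}\mathbb E_PR_T\ge\frac{\bar q\,f(\alpha)}{10}\sqrt{TL}.$$

*Proof.* Put $\eta=\frac12\sqrt{\alpha(1-\alpha)L/T}$ and $p=\alpha-\eta>0$. Let $P\in\mathcal P$ have mass $p$ at $\bar q$ and the rest at $-p\bar q/(1-p)$. Then
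$$b(P)\le\bar q\sqrt{p/\alpha}\le\bar q\Big(1-\frac\eta{2\alpha}\Big).$$
Let $Q$ have the same two atoms, with mass $\alpha'\downarrow\alpha$ at $\bar q$. Then $q(Q)=\bar q$, and $\mathrm{KL}(P\|Q)\to\mathrm{kl}(p,\alpha)\le L/(4T)$. By (b) in Section A.1,
$$\mathbb E_PR_T\ge\frac5{12}\,T\,\frac{\bar q\eta}{2\alpha}=\frac5{48}\,\bar q\,f(\alpha)\sqrt{TL}.\qquad∎$$
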